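# Varying spatial coefficients beyond the stable region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spatial autoregression whose lag coefficient is an unknown function of a covariate and may exceed one for some units. On connected networks with reciprocal links and bounded neighbourhoods, simultaneity bias disappears once the range of this function covers a positive fraction of the reciprocal eigenvalues of the weight matrix. In the pure autoregression, with error spatial dependence of unknown form, ordinary least squares then estimates an $s$-smooth lag function uniformly at the rate $n^{-s/(s+1)}$, up to logarithms. The exponent is minimax optimal, beats the parametric one when $s>1$, and applies even where the function is small. With regressors and $s>3$, a demeaned estimator attains the same rate. The least squares Wald statistic for linear restrictions on the varying regression coefficients is then asymptotically standard normal, with the same local power as if the lag function were known.

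## 1 Introduction

This paper asks what happens to a varying coefficient spatial autoregression (SAR) when its lag function $\lambda(\cdot)$ rises above one for some units. A constant lag coefficient can be kept clear of the values at which the model is singular. A coefficient that varies continuously with a covariate cannot, once its range is wide enough, although the model still has a unique solution almost surely.

Varying lag coefficients have been studied by Malikov and Sun (2017) and Sun and Malikov (2018). Gupta, Qu, Srisuma and Zhang (2025) develop series Wald tests for them, standardized as in Hong and White (1995). These papers assume a uniformly bounded reduced form. They use instruments because, with bounded neighbourhoods, ordinary least squares (OLS) is then generally inconsistent, see Lee (2002). A separate literature lets a constant coefficient approach or equal one, see Lee and Yu (2013), Baltagi, Kao and Liu (2013) and Rossi and Lieberman (2023). Large fluctuations in nearly singular network economies are discussed by Moran and Bouchaud (2019). We know of no estimation theory for a lag function that crosses one.

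The simulations of Gupta et al. (2025) use $\lambda(z)=0.9\sin(\pi z)$ on a ring. Near that function, no estimator improves on the classical rate $n^{-s/(2s+1)}$ of Stone (1982). We show that for $\lambda(z)=1.1\sin(\pi z)$ the rate $n^{-s/(s+1)}$ is attained, up to logarithms, on all of $[0,1]$ and without exogenous instruments.

To see why, let $q_i$ be the spatial lag of unit $i$, and consider the $N$ units whose covariate lies in a short interval. Some parts of the network are very close to singular, and as a result $\sum q_i^2$ over these units is at least about $N^2$. The simultaneity term $\sum q_i\epsilon_i$ is at most about $(\sum q_i^2)^{1/2}$. The OLS error is the ratio of the two, which is at most about $1/N$.

The difficulty is to prove this in every interval and on an arbitrary network. The reduced form is a Green function of a random operator of the Anderson (1958) type. For lattices, Wegner (1981) and Hislop and Müller (2008) bound the mean density of its eigenvalues from above and below. We need bounds that hold in the realized sample and for units with a prescribed covariate value. We obtain them without assuming that eigenvectors are localized.

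Section 2 treats the pure autoregression and Section 3 proves optimality. Section 4 adds regressors and gives the Wald test. Section 5 concludes. Proofs are in the appendices.

## 2 Baseline spatial autoregression

Let $w_i'$ be the $i$-th row of an $n\times n$ weight matrix $W$, and consider
$$
y_i=\lambda(z_i)q_i+\epsilon_i,\qquad q_i=w_i'y,\qquad i=1,\ldots,n. \tag{2.1}
$$
With $\Lambda=\operatorname{diag}(\lambda(z_i))$ and $M=W(I-\Lambda W)^{-1}$, we have $q=M\epsilon$. Units $i$ and $j$ are linked if $w_{ij}\ne0$, and $\mathcal N(i,r)$ is the set of units within $r$ links of $i$.

Throughout, $c$ and $C$ are generic positive constants that do not depend on $n$, and w.p.a.1 means with probability approaching one. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

### 2.1 Estimator

Fix a smoothness index $s\ge1$, put $h=\lceil s\rceil$, and let $\mathcal P$ be the polynomials of degree less than $h$. Divide $[0,1]$ into $J$ equal cells and set $N=n/J$. On a cell $Z$, the series OLS estimator is
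$$
\hat\lambda=\arg\min_{g\in\mathcal P}\sum_{i:z_i\in Z}\{y_i-g(z_i)q_i\}^2 .
$$
We write $\|g\|_Z=\sup_{z\in Z}|g(z)|$.

### 2.2 Asymptotic properties

**Assumption 2.1.** $W$ is nonrandom with zero diagonal. Each row has at most $C$ nonzero entries, all in $[c,C]$. The network is connected, and $DW$ is symmetric for some diagonal $D$ with entries in $[c,C]$.

**Assumption 2.2.** The $z_i$ are i.i.d. on $[0,1]$ with density in $[c,C]$. Also $\epsilon=Bv$, where the $v_i$ are i.i.d., sub-Gaussian, have mean zero and unit variance, and are independent of the $z_i$. The nonrandom matrix $B$ has bounded absolute row and column sums, and $\Sigma=BB'\succeq cI$.

**Assumption 2.3.** $\lambda$ has Hölder norm of order $s$ at most $C$, and $\lambda(z_i)$ has a density $f$. One of the following holds:

(a) $f\le C$.

(b) $\operatorname{Leb}\{f>t\}\le Ct^{-2}$ for all $t>0$, and for every linked pair some third unit is linked to exactly one of the two.

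**Assumption 2.4.** At least $cn$ eigenvalues $\omega$ of $W$ satisfy $\min\lambda+c\le1/\omega\le\max\lambda-c$.

Assumption 2.1 covers contiguity matrices, row-normalized or not. Assumption 2.2 allows error dependence of unknown form. In Assumption 2.3, the Hölder norm bounds the derivatives up to order $h-1$ and the Hölder constant of $\lambda^{(h-1)}$ with exponent $s-h+1$. Part (b) admits nondegenerate turning points, so it covers $1.1\sin(\pi z)$ on a ring. Since $\det(I-\Lambda W)$ is a nonzero polynomial in the $\lambda(z_i)$, the matrix $M$ exists almost surely.

Assumption 2.4 replaces the usual bounded inverse condition. On geographic networks it is implied by a simple crossing condition.

**Lemma 2.1.** Let Assumption 2.1 hold with $W$ row-normalized and $|\mathcal N(i,r)|\le Cr^C$ for all $i$ and $r\ge1$. Then Assumption 2.4 holds for any fixed continuous $\lambda$ with $\min\lambda<1<\max\lambda$.

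We first compare the variation in the spatial lag with the simultaneity term.

**Theorem 2.1.** Let Assumptions 2.1–2.4 hold and $N\ge\log^2n$. Then w.p.a.1, for every cell $Z$ and every $g\in\mathcal P$,
$$
\sum_{z_i\in Z}g(z_i)^2q_i^2\ge\frac{cN^2\|g\|_Z^2}{\log n},\qquad
\Big|\sum_{z_i\in Z}g(z_i)q_i\epsilon_i\Big|\le C\log^{5/2}n\,\Big(\sum_{z_i\in Z}g(z_i)^2q_i^2\Big)^{1/2}.
$$

In particular, the second moment conditions used by Gupta et al. (2025) fail here. Our main estimation result follows.

**Theorem 2.2.** Under the conditions of Theorem 2.1, w.p.a.1,
$$
\sup_{z\in[0,1]}|\hat\lambda(z)-\lambda(z)|\le C\Big(J^{-s}+\frac{J\log^3n}{n}\Big).
$$
For $J\asymp(n/\log^3n)^{1/(s+1)}$, the right side is of order $(\log^3n/n)^{s/(s+1)}$. The bound and its probability are uniform over models satisfying the assumptions with given constants.

## 3 Optimality

Let $\mathcal L(C_0)$ be the set of functions satisfying Assumptions 2.3(a) and 2.4 with $C=C_0$ and $c=1/C_0$.

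**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold with Gaussian $v_i$, and fix $z_0\in(0,1)$.

(i) For all sufficiently large $C_0$ there is $c>0$ such that
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{\lambda\in\mathcal L(C_0)}P_\lambda\big(|T-\lambda(z_0)|\ge cn^{-s/(s+1)}\big)\ge\tfrac14,
$$
where $T$ ranges over all estimators, including those that know $B$.

(ii) Suppose a Hölder function $\lambda_0$ has range at distance at least $c$ from every reciprocal eigenvalue of $W$. Then the same bound holds over any Hölder ball centred at $\lambda_0$, with $n^{-s/(2s+1)}$ in place of $n^{-s/(s+1)}$.

Thus OLS is minimax optimal, up to logarithms, on every sequence of networks satisfying Assumption 2.1. Part (ii) shows that its rate is unavailable in the stable region.

## 4 Varying regression coefficients

We now consider
$$
y_i=\lambda(z_i)q_i+\delta_0(z_i)+p_i'\delta(z_i)+\epsilon_i, \tag{4.1}
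$$
where $p_i$ has fixed dimension. The null hypothesis is $H_0:R\delta(z)=r_0$ for all $z$, where $R$ has full row rank $m$. Constant returns to scale is an example.

### 4.1 Test statistic

Let $\phi(z)$ collect the $hJ$ functions that equal $(Jz-a+1)^l$ on the $a$-th cell and vanish elsewhere, for $0\le l<h$. Regress $y_i$ by OLS on $q_i\phi(z_i)$, $\phi(z_i)$ and $p_i\otimes\phi(z_i)$. Let $\hat\alpha$ be the coefficient on the last block, $\hat\delta$ the implied estimate of $\delta$, and $\hat V$ the matching block of the inverse cross-product matrix. Let $\hat\sigma^2$ be the mean squared residual.

With $\iota$ defined by $\iota'\phi\equiv1$, put
$$
\hat\vartheta=(R\otimes I)\hat\alpha-r_0\otimes\iota,\qquad
\hat{\mathcal D}=(R\otimes I)\hat V(R\otimes I)',\qquad d_\vartheta=mhJ .
$$
We test $H_0$ with
$$
\mathbb W=\frac{\hat\vartheta'\hat{\mathcal D}^{-1}\hat\vartheta/\hat\sigma^2-d_\vartheta}{\sqrt{2d_\vartheta}} .
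$$
This statistic makes no allowance for the endogeneity of $q_i$.

### 4.2 Asymptotic properties

**Assumption 4.1.** The $(z_i,p_i)$ are i.i.d. and independent of $v$, with $\|p_i\|\le C$ and $\operatorname{Var}(p_i|z_i)\succeq cI$. The function $\mu(z)=\mathrm E(p_i|z_i=z)$ is Lipschitz. The functions $\delta_0$ and $\delta$, which may depend on $n$, have Hölder norms of order $s$ at most $C$.

Our benchmark is the infeasible regression of $y_i-\lambda(z_i)q_i$ on $\phi(z_i)$ and $p_i\otimes\phi(z_i)$. Let $\tilde\delta$ and $\tilde{\mathcal D}$ be its versions of $\hat\delta$ and $\hat{\mathcal D}$.

**Theorem 4.1.** Let Assumptions 2.1–2.4 and 4.1 hold, and
$$
\frac{J^2\log^{10}n}{n}+\frac{n^{3/2}\log^2n}{J^s}\to0 . \tag{4.2}
$$
Then $n\int_0^1\|\hat\delta(z)-\tilde\delta(z)\|^2dz=o_p(1)$.

Condition (4.2) can be met whenever $s>3$. Let $\alpha$ contain the Taylor coefficients of $\delta$ at the left endpoints of the cells, expressed in the basis $\phi$. Define $\vartheta=(R\otimes I)\alpha-r_0\otimes\iota$, which vanishes under $H_0$.

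**Theorem 4.2.** Under the conditions of Theorem 4.1 with $B=\sigma I$:

(i) Under $H_0$, $\mathbb W\overset d\to N(0,1)$.

(ii) If $nd_\vartheta^{-1/2}\int_0^1\|R\delta(z)-r_0\|^2dz\to\infty$, then $\mathbb W\overset p\to\infty$.

(iii) If $\vartheta'\tilde{\mathcal D}^{-1}\vartheta/(\sigma^2\sqrt{2d_\vartheta})\overset p\to\tau$ for a constant $\tau$, then $\mathbb W\overset d\to N(\tau,1)$.

The limit in (iii) is that of the infeasible test, so ignorance of $\lambda$ costs no local power.

### 4.3 Estimating the spatial coefficient

The value of $J$ in (4.2) is too large for optimal estimation of $\lambda$. We remove the regression function by local demeaning instead, in the spirit of Yatchew (1997). Divide each cell into $\lceil N\rceil$ equal *bins*. Let $\bar z_i$ be the midpoint of the bin containing $z_i$, let $Q_b$ be the projection that subtracts bin means, and put $\tilde q=Q_bq$. On each cell, define $\check\lambda\in\mathcal P$ by
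$$
\sum_{z_i\in Z}g(\bar z_i)\tilde q_i\{y_i-\check\lambda(z_i)q_i\}=0\quad\text{for all }g\in\mathcal P. \tag{4.3}
$$

**Theorem 4.3.** Let Assumptions 2.1–2.4 and 4.1 hold, with $s>3$ and $J\asymp(n/\log^3n)^{1/(s+1)}$. Then w.p.a.1 (4.3) has a unique solution, and
$$
\sup_{z\in[0,1]}|\check\lambda(z)-\lambda(z)|\le C(\log^3n/n)^{s/(s+1)}.
$$

Since (4.1) nests (2.1), the exponent is again optimal.

## 5 Conclusion

A lag function that leaves the stable region can be estimated more precisely than one that stays inside it, and OLS tests on the other coefficients become valid. The results concern the solution of the simultaneous equations. We do not claim that best-response dynamics converge to it.

Our analysis is asymptotic, and the constants may be poor when $\lambda$ only just crosses one. We have not obtained the exact logarithmic factor, a limit distribution for $\hat\lambda$, or the optimal rate with regressors when $s\le3$. Directed networks and spatially dependent $z_i$ also remain open.

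## Appendix A. General bounds for the reduced form

Assumptions 2.1–2.4 hold throughout this appendix, and $n$ is large. The matrix $\bar W=D^{1/2}WD^{-1/2}$ is symmetric. For $x\in\mathbb C^n$ and $X=\operatorname{diag}(x)$, define the symmetric matrix
$$
A(x)=(I-\bar WX)^{-1}\bar W .
$$
At the sample point $x_i=\lambda(z_i)$ we have $A=D^{1/2}MD^{-1/2}$. At that point put
$$
F_\eta=\eta^2A^2(I+\eta^2A^2)^{-1}=\eta\operatorname{Im}A(x+\mathrm i\eta\mathbf 1).
$$

**Theorem A.1.** Divide $[0,1]$ into between $n$ and $2n$ equal bins, with demeaning matrix $Q_b$. Let $Z$ be an interval made of bins and $n_Z=n\operatorname{Leb}(Z)$. Let $a_{ij}\ge0$ be nonrandom with bounded row and column sums. For $C/n_Z\le\eta\le1$:

(i) $P\big\{\sum_{z_i\in Z}(Q_bD^{-1/2}F_\eta D^{-1/2}Q_b)_{ii}\le cn_Z\eta\big\}\le2e^{-cn_Z\eta}$.

(ii) $P\big\{\sum_{z_i\in Z}\sum_ja_{ij}(F_\eta)_{jj}\ge Cn_Z\eta\log n\big\}\le e^{-n_Z\eta}$.

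(iii) In addition, $\|A\|\le n\log^2n$ w.p.a.1.

We need some identities and two lemmas. Direct calculation gives
$$
A=\bar W+\bar WXA=\bar W+\bar W(X+XAX)\bar W,\qquad
A(x)-A(\tilde x)=A(\tilde x)(X-\tilde X)A(x). \tag{A.1}
$$
For a set $U$ of units, let $A^U$ be $A$ with $x_l$ set to zero for $l\in U$. By (A.1),
$$
A_{UU}=(I-A^U_{UU}X_U)^{-1}A^U_{UU},\qquad Ae_k=\frac{t^k}{\rho_k-x_k}. \tag{A.2}
$$
Here $e_k$ is a coordinate vector, $\rho_k=1/A^{\{k\}}_{kk}$ and $t^k=\rho_kA^{\{k\}}e_k$. Neither $\rho_k$ nor $t^k$ involves $x_k$, and $t^k_k=1$. They are well-defined rational functions because $A^{\{k\}}_{kk}=\sum_l\bar W_{kl}^2x_l+O(\|x\|^2)$. We ignore the null sets on which denominators vanish.

Let $\kappa(t)=\eta^2/(t^2+\eta^2)$. For every real vector $u$ and unit $k$,
$$
u'F_\eta u\ \ge\ \mathrm E_\gamma\big[\kappa(\rho_k-x_k)(u't^k)^2\big],\quad\text{with equality if }u=e_k. \tag{A.3}
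$$
On the right, $x_k=\lambda(z_k)$ and $x_l=\lambda(z_l)+\eta\gamma_l$ for $l\ne k$, where the $\gamma_l$ are independent standard Cauchy variables. This device goes back to Lloyd (1969).

To verify (A.3), suppose all $\operatorname{Im}x_l>0$. If $w=\bar WXw$, then $(Xw)^*w$ is real, which forces $w=0$. So $A(x)$ exists, and (A.1) gives
$$
\operatorname{Im}u'Au=\sum_l\operatorname{Im}x_l\,|(Au)_l|^2 .
$$
This function is nonnegative and harmonic in each coordinate. It therefore dominates the Poisson integral of its boundary values in the coordinates $l\ne k$. When $\operatorname{Im}x_k=\eta$, those boundary values are $\eta|u'Ae_k|^2$, which yields (A.3). For $u=e_k$ the display implies $|A_{kk}|\le1/\eta$, and a bounded harmonic function equals its Poisson integral.

**Lemma A.1.** Let $0<\eta\le1$ and let $i,j$ be any units, possibly equal. The expectation of $(F_\eta)_{jj}$ over $\{z_l:l\in\mathcal N(j,3),\,l\ne i\}$, with the other $z_l$ fixed, is at most $C\eta\log(2/\eta)$.

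*Proof.* Use (A.3) with $k=j$ and $u=e_j$, and write $t=t^j$. Since $\kappa\le1$, we may assume $|x_l|\le C$ on $\mathcal N(j,3)$ at a cost of $C\eta$.

As a function of $x_l$, the quantity $\rho_j-x_j=1/A_{jj}$ is fractional linear with derivative $-t_l^2$. A change of variables, as in Wegner (1981), gives
$$
\int\kappa(\rho_j-x_j)\,1\{|t_l|\ge c\}\,dx_l\le C\eta. \tag{A.4}
$$
By (A.1), $t=\bar Ww$ for a vector $w$ with $w_l=x_lt_l$ for $l\ne j$. Since $t_j=1$, some neighbour $l$ of $j$ has $|t_l|\ge c$. One of $j,l$ differs from $i$. Under Assumption 2.3(a), summing (A.4) over the boundedly many candidates proves the lemma.

Under Assumption 2.3(b), suppose $|t_k|\le\varepsilon$ for all $k\in\mathcal N(j,3)\setminus\{j,l\}$. Then $1=\bar W_{jl}w_l+O(\varepsilon)$ and $t_l=\bar W_{jl}w_j+O(\varepsilon)$, so $|w_j|,|w_l|\ge c$. A third unit $k$ linked to exactly one of $j,l$ then has $|t_k|\ge c-O(\varepsilon)$, a contradiction for small $\varepsilon$. Hence three units in $\mathcal N(j,3)$ have $|t_k|\ge c$, and two of them differ from $i$.

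Fix such a pair. Split $f=f_1+f_2$, where $f_1=f1\{f\le1/\eta\}$. Then $\int f_1^2\le C\log(2/\eta)$ and $\int f_2\le C\eta$. Convolution with the Cauchy density preserves both bounds. Terms involving $f_2$ contribute at most $C\eta$. In the remaining term, bound the product of the two densities by the sum of their squares, and apply (A.4) to each square in the other variable. This gives $C\eta\log(2/\eta)$. Sum over pairs. ∎

**Lemma A.2.** There are a constant $L$, an interval $\mathbb I\subset\lambda([0,1])$ of length at least $c$, and a set $\mathcal G$ of at least $cn$ units with the following property. Let $i\in\mathcal G$ and $O=\mathcal N(i,L+1)\setminus\{i\}$. Let $u$ satisfy $u_i=1$ and vanish on $O$. Let the $x_l$, $l\in O$, be independent and uniform on $\mathbb I$. Then, for almost every real value of the other coordinates with $|x_i|\le\max|\lambda|+1$,
$$
\sum_{k\in O}P\big(\rho_k\in\mathbb I,\ |u't^k|\ge c\big)\ge c .
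$$

*Proof.* **Step 1: local approximate eigenvectors.** By Assumption 2.4 and the pigeonhole principle, there are a small constant $\tau$ and a point $\omega_0$ such that at least $cn$ eigenvalues lie within $\tau/2$ of $\omega_0$, and
$$
\mathbb I=\{1/\omega:|\omega-\omega_0|\le2\tau\}\subset\lambda([0,1]).
$$
Put $T=\bar W-\omega_0I$. Choose a polynomial $\psi$ of bounded degree $r$ that is at least one on $[-\tau/2,\tau/2]$ and sufficiently small in absolute value on $\tau\le|t|\le\|T\|$. Then $\operatorname{tr}\{(\tau^2I-T^2)\psi(T)^2\}\ge cn$.

The diagonal entries of this matrix are bounded, so at least $cn$ of them are positive. For each such index $j$, the vector $\varphi=\psi(T)e_j$ satisfies $\|T\varphi\|<\tau\|\varphi\|$. Both $\varphi$ and $\bar W\varphi$ are supported in $\mathcal K=\mathcal N(j,r+1)$.

By connectedness there is a unit $i$ at distance exactly $r+2$ from $j$. Each $i$ arises from boundedly many $j$, so these units form a set $\mathcal G$ of size at least $cn$. Put $L=2r+4$ and $U=\mathcal N(i,L)$. Then $\mathcal K\subset\mathcal N(i,L-1)\setminus\{i\}$.

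**Step 2: the rest of the network.** Let $\partial$ be the units at distance $L+1$ from $i$. Adding $t$ to every coordinate of $x_\partial$ changes each eigenvalue $a$ of $A^U_{\partial\partial}$ to $a/(1-ta)$. On each such line, the set where $\|A^U_{\partial\partial}\|>C_1$ has length at most $2|\partial|/C_1$. By Fubini's theorem, $\|A^U_{\partial\partial}\|\le C_1$ with probability at least $1/2$ for a large constant $C_1$.

Fix such an $x_\partial$. By (A.1), $\Gamma=A^U_{UU}$ is bounded and agrees with $\bar W$ in the rows indexed by $\mathcal N(i,L-1)$. By (A.2),
$$
A_{UU}=H/\Delta,\qquad \Delta=\det(I-\Gamma X_U),\qquad H=\operatorname{adj}(I-\Gamma X_U)\Gamma .
$$
These polynomials have bounded degrees and coefficients. By Cramer's rule, $H_{lk}$ involves neither $x_l$ nor $x_k$.

**Step 3: a singularity in $\mathbb I$.** Let $G=A^{\mathcal K}_{\mathcal{KK}}$. By (A.1), $G\varphi=\bar W\varphi$. So $G$ has an eigenvalue in $(\omega_0-\tau,\omega_0+\tau)$.

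Draw $x^+_{\mathcal K}$ uniformly among vectors whose reciprocals lie in $[\omega_0+\tau,\omega_0+2\tau]$. Independently draw $x^-_{\mathcal K}$ with reciprocals in $[\omega_0-2\tau,\omega_0-\tau]$. By eigenvalue monotonicity, $X_{\mathcal K}^{-1}-G$ has more negative eigenvalues at $x^-$ than at $x^+$.

Pass from $x^+$ to $x^-$ one coordinate at a time. All intermediate matrices are almost surely nonsingular. At some coordinate $k$ the count changes, so the root $\rho_k$ of the affine function $x_k\mapsto\det(I-GX_{\mathcal K})$ lies in $\mathbb I$. Each intermediate vector has bounded density with respect to the uniform law on $\mathbb I^{\mathcal K}$. Therefore
$$
\sum_{k\in\mathcal K}P(\rho_k\in\mathbb I)\ge c. \tag{A.5}
$$

**Step 4: transmission to unit $i$.** Put $b=A^U(u-e_i)$. By (A.1), $b$ vanishes on $\mathcal N(i,L-1)$, and for $k\in\mathcal K$,
$$
u't^k=\frac{\Pi_k}{H_{kk}},\qquad \Pi_k=H_{ik}+\sum_{l\in U}b_lx_lH_{lk}.
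$$
Take a shortest path from $i$ to $k$. Leaving $x_i$ unchanged, set $x_l=1$ on the rest of the path and $x_l=0$ elsewhere in $U$. The sum in $\Pi_k$ then vanishes. Since $H_{ik}$ does not involve $x_i$, it is a corner entry of the adjugate of the tridiagonal matrix $I-\bar W_{\rm path}$. That entry is the product of the weights along the path, which is at least $c$.

All norms on polynomials of bounded degree in boundedly many variables are equivalent, so $\mathrm E\Pi_k^2\ge c$. For a polynomial $\Pi$ of degree $d$ under a uniform law on a box, Carbery and Wright (2001) give
$$
P\{|\Pi|\le\varepsilon(\mathrm E\Pi^2)^{1/2}\}\le Cd\varepsilon^{1/d}.
$$
Take $\varepsilon$ small relative to the constant in (A.5), and use $|H_{kk}|\le C$. ∎

*Proof of Theorem A.1.* We use a differential inequality of the kind used with size-biased couplings by Ghosh and Goldstein (2011).

Changing one $z_l$ changes $A(x+\mathrm i\eta\mathbf 1)$ by a matrix of rank at most one and norm at most $2/\eta$. So $F_\eta$ changes by at most 2 in nuclear norm. Each sum in (i) and (ii) has the form $Y=\operatorname{tr}(\Omega F_\eta)$, where $\|\Omega\|\le C$ and $\Omega$ changes by at most $C$ in nuclear norm. Hence $Y$ changes by at most $C$.

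Let $\mathrm E_U$ average over the $z_l$ in a set $U$ of bounded size. For any nonnegative function $Y_0$ of the $z_l$ and $|t|\le1$, it follows that
$$
c\,\mathrm E[e^{tY}\mathrm E_UY_0]\le\mathrm E[e^{tY}Y_0]\le C\,\mathrm E[e^{tY}\mathrm E_UY_0]. \tag{A.6}
$$

(ii) Apply (A.6) to each summand, with $U=\mathcal N(j,3)\cup\{i\}$. Lemma A.1 gives
$$
\frac{d}{dt}\log\mathrm Ee^{tY}\le Cn_Z\eta\log n,\qquad 0\le t\le1.
$$
Integrate and apply Markov's inequality.

(i) Let $i\in\mathcal G$ and $U=O\cup\{i\}$. Let $\Upsilon$ be the total length of the occupied bins in $Z$. Given the covariates outside $U$, with probability at least $c(\Upsilon-C/n)$ the point $z_i$ falls in a bin of $Z$ occupied by a unit outside $U$.

Restrict further to the event that no $z_l$, $l\in O$, falls in that bin. Then $u=D^{-1/2}Q_be_i$ does not depend on those $z_l$, vanishes on $O$, and has $u_i\ge c$.

Since $\lambda$ is Lipschitz, the restricted law of $\lambda(z_l)$ has density at least $c$ on $\mathbb I$, except on a set of length $C/n$. For $n\eta$ large, its convolution with the law of $\eta\gamma_l$ has density at least $c$ on all of $\mathbb I$. In particular, integrating $\kappa(\rho_k-x_k)$ over $x_k$ gives at least $c\eta$ when $\rho_k\in\mathbb I$.

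Average (A.3) over $k\in O$, restrict to $|\gamma_i|\le1$, and apply Lemma A.2. The $i$-th summand $Y_i$ of $Y$ satisfies
$$
\mathrm E_UY_i\ge c\eta(\Upsilon-C/n)_+ .
$$
The occupancy indicators are negatively associated and have means at least $c$. Chernoff's bound gives $P\{\Upsilon\le c\operatorname{Leb}(Z)\}\le e^{-cn_Z}$. By (A.6), $\Phi(t)=\mathrm Ee^{-tY}$ satisfies
$$
-\Phi'(t)\ge cn_Z\eta\{\Phi(t)-e^{-cn_Z}\},\qquad0\le t\le1 .
$$
Thus $\Phi(1)\le2e^{-cn_Z\eta}$, and Markov's inequality gives (i).

(iii) At $\eta=1/(n\log^2n)$, Lemma A.1 gives $\mathrm E\operatorname{tr}F_\eta\to0$. The event $\|A\|>1/\eta$ implies $\operatorname{tr}F_\eta>1/2$. ∎

## Appendix B. Proofs of theorems

Let $\zeta$ have independent, centred, uniformly sub-Gaussian coordinates. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for every matrix $H$ and $t>0$,
$$
P\{|\zeta'H\zeta-\mathrm E\zeta'H\zeta|>C(\sqrt t\,\|H\|_F+t\|H\|)\}\le2e^{-t}. \tag{B.1}
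$$
The same proof covers independent blocks of bounded size, with Bernstein's inequality for the diagonal blocks and decoupling for the rest.

**Lemma B.1.** Let $\xi$ and $\chi$ be images of $\zeta$ under matrices of bounded norm, with $\operatorname{Var}\xi\succeq cI$. Let $T$ be a nonrandom matrix with singular values $t_1\ge t_2\ge\cdots$, let $a$ be a nonrandom vector, and let $K\ge2$ be an integer. Put $\nu^2=Kt_K^2+\sum_{l>K}t_l^2$. There is a nonrandom orthogonal projection $Q_2$ with $\|Q_2T\|_F\le\nu$ such that, with probability at least $1-Ce^{-cK}$,
$$
\|T(a+\xi)\|\ge c\nu,\qquad
|\chi'T(a+\xi)|\le C\sqrt K\,\|T(a+\xi)\|+|\mathrm E\chi'Q_2T\xi| .
$$

*Proof.* Obtain $\tilde T$ by capping the singular values of $T$ at $t_K$, and let $Q_0$ project off $\tilde Ta$. Then $\|T(a+\xi)\|\ge\|Q_0\tilde T\xi\|$. Moreover $\nu^2/2\le\|Q_0\tilde T\|_F^2\le\nu^2$ and $\|\tilde T\|^2\le\nu^2/K$. Inequality (B.1) with $t=cK$ gives the first claim.

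Let $Q_1$ project on the span of $Ta$ and the first $K$ left singular vectors, and put $Q_2=I-Q_1$. Then $\|Q_2T\|_F\le\nu$, $\|Q_2T\|\le\nu/\sqrt K$, and
$$
\chi'T(a+\xi)=\chi'Q_1T(a+\xi)+\chi'Q_2T\xi .
$$
By (B.1) with $t=K$, we have $\|Q_1\chi\|\le C\sqrt K$, and the last term is within $C\sqrt K\nu$ of its mean. Combine these bounds with the first claim. ∎

The next lemma covers models (2.1) and (4.1). In both, Theorem A.1(iii) gives
$$
\|q\|=O_p(n^{3/2}\log^2n). \tag{B.2}
$$
For a cell $Z$, let $S$ be the matrix that selects its units. For $g\in\mathcal P$, let $L_g$ denote either
$$
Q\operatorname{diag}(g(z_i))S\qquad\text{or}\qquad\operatorname{diag}(g(\bar z_i))SQ_b .
$$
Here $Q$ is an orthogonal projection of bounded corank that may depend on the $z_i$ and $p_i$.

**Lemma B.2.** Let Assumptions 2.1–2.4 hold, with Assumption 4.1 in model (4.1), and let $N\ge\log^2n$. Let $\chi=\epsilon$. If $L_g$ depends only on the $z_i$, we also allow $\chi_i=b(z_i)'\{p_i-\mu(z_i)\}$ for a given function $b$ with $\|b\|\le C$. Then w.p.a.1, for all cells and all $g\in\mathcal P$,
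$$
\|L_gq\|\ge\frac{cN\|g\|_Z}{\sqrt{\log n}},\qquad|\chi'S'L_gq|\le C\log^{5/2}n\,\|L_gq\| .
$$

*Proof.* Condition on the $z_i$, and also on the $p_i$ when $\chi=\epsilon$. Then $q=M(a+\xi)$ with $a$ fixed and $\xi$ as in Lemma B.1. Also $|\operatorname{Cov}(\xi_j,\chi_i)|\le Ca_{ij}$, where $a_{ij}=|\Sigma_{ij}|+1\{i=j\}$.

Put $K=\lceil C_1\log n\rceil$ and $\eta_0=C_2K/N$, with $C_1,C_2$ large. By Theorem A.1, Bernstein's inequality and a union bound, the following hold w.p.a.1:

- The sum in Theorem A.1(i), at $\eta_0$, exceeds $cN\eta_0$ on every interval of bins of length at least $1/(8h^2J)$.
- The sum in Theorem A.1(ii) is at most $CN\eta\log n$ on every cell, for all $\eta=2^l\eta_0\le1$ with $l\ge0$.
- Every cell contains at most $CN$ units.

Fix a cell and $g$ with $\|g\|_Z=1$. We apply Lemma B.1 to $T=L_gM$ and $S\chi$.

**Lower bound for $\nu$.** Put $H=L_gD^{-1/2}F_{\eta_0}D^{-1/2}L_g'$. Then $\|H\|\le C$ and $TT'\succeq c\eta_0^{-2}H$. By Markov's polynomial inequality, $|g|\ge1/2$ on one of the intervals in the first item.

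For the second form of $L_g$, this gives $\operatorname{tr}H\ge cN\eta_0$ directly. For the first form, deleting $Q_b$ can only increase the sum in Theorem A.1(i), and inserting $Q$ costs at most $C$. So $\operatorname{tr}H\ge cN\eta_0-C$ in both cases. For $C_2$ large,
$$
\nu^2\ge c\eta_0^{-2}(\operatorname{tr}H-CK)\ge cN^2/\log n. \tag{B.3}
$$

**The mean.** Write $Q_2T=L^\circ SAD^{1/2}$, where $\|L^\circ\|\le C$ and $\|L^\circ SA\|_F\le C\nu$. The mean in Lemma B.1 equals $\operatorname{tr}(L^\circ SAV)$, with $V=D^{1/2}\operatorname{Cov}(\xi,\chi)S'$.

For $G\succeq0$, put $\Theta(G)=\sum_{z_i\in Z}\sum_ja_{ij}G_{jj}$. The Cauchy–Schwarz inequality gives
$$
\|G^{1/2}V\|_F^2+\|G^{1/2}S'\|_F^2\le C\Theta(G).
$$
Let $\Pi$ project on the eigenvectors of $A$ whose eigenvalues exceed $1/\eta_0$ in absolute value. Comparing eigenvalues,
$$
\Pi\preceq2F_{\eta_0},\qquad|A|(I-\Pi)\preceq2I+4\sum_{\eta=2^l\eta_0\le1}F_\eta/\eta .
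$$
Hence $\Theta(\Pi)\le C\log^2n$ and $\Theta(|A|(I-\Pi))\le CN\log^2n$. Splitting $A=A\Pi+A(I-\Pi)$ and using (B.3),
$$
|\operatorname{tr}(L^\circ SAV)|\le C\nu\,\Theta(\Pi)^{1/2}+C\Theta(|A|(I-\Pi))\le C\nu\log^{5/2}n .
$$

**Uniformity.** Lemma B.1 now gives both claims for fixed $g$, with failure probability $Ce^{-cK}$. For $C_1$ large, they hold simultaneously in all cells on an $n^{-5}$-net of $\{\|g\|_Z=1\}$, which has at most $(3n^5)^h$ points. They extend to all $g$ because $\|L_g\|\le\|g\|_Z$ and, w.p.a.1, $\|q\|\le n^2$ and $\|\chi\|\le n$. ∎

*Proof of Lemma 2.1.* The matrix $G=(I+W)/2$ is stochastic with eigenvalues in $[0,1]$. Each row of $G^r$ sums to one and has at most $Cr^C$ nonzero entries. Thus
$$
\operatorname{tr}G^{2r}=\|D^{1/2}G^rD^{-1/2}\|_F^2\ge cnr^{-C}.
$$
Eigenvalues of $W$ below $1-2\varepsilon$ contribute at most $n(1-\varepsilon)^{2r}$. Taking $r$ large shows that a positive fraction lie in $[1-2\varepsilon,1]$. Now choose $\varepsilon$ small. ∎

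*Proof of Theorem 2.1.* Apply Lemma B.2 with $Q=I$ and $\chi=\epsilon$. ∎

*Proof of Theorem 2.2.* On a cell, write $\hat\lambda=g_0+g_1$. Here $g_0$ is the polynomial least squares fit to the values $\lambda(z_i)$ with weights $q_i^2$, and $g_1$ comes from regressing $\epsilon$. The normal equations give $\sum g_1(z_i)^2q_i^2=\sum g_1(z_i)q_i\epsilon_i$. Theorem 2.1 therefore yields $\|g_1\|_Z\le C\log^3n/N$.

The weights $q_i^2$ may be very unequal. However, by Cramer's rule and the Cauchy–Binet formula, $g_0$ is a convex combination of polynomials that interpolate $\lambda$ at $h$ distinct design points. This representation is due to Jacobi.

By Rolle's theorem, each derivative of order less than $h$ of such an interpolation error has a zero in the cell. The derivative of order $h-1$ is therefore at most $CJ^{-(s-h+1)}$ in absolute value. Integrating,
$$
\|\lambda-g_0\|_Z\le CJ^{-s},\qquad\text{and }\ \|(\lambda-g_0)'\|_Z\le CJ^{1-s}\ \text{ if }h\ge2. \tag{B.4}
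$$
Adding the two errors completes the proof. ∎

*Proof of Theorem 3.1.* **Step 1: a function in the class.** We have $\operatorname{tr}\bar W=0$, $\operatorname{tr}\bar W^2\ge cn$ and $\|\bar W\|\le C$. So at least $c_1n$ eigenvalues lie in $[c_1,C]$ for some $c_1>0$. For part (i), take
$$
\lambda_0(z)=\frac{2/c_1}{1+C_3(1-z)} .
$$
For $C_3$ large this function satisfies Assumptions 2.3(a) and 2.4. The density of $1/\lambda_0(z_i)$ is at most $\beta=C/C_3$. We claim that, for $\beta$ small,
$$
P\Big(\sum_k|M_{ik}|>t\ \Big|\ z_i\Big)\le C/t\qquad\text{for all }t>0. \tag{B.5}
$$

**Step 2: proof of (B.5).** We use the fractional moment method of Aizenman and Molchanov (1993). Fix $x_i$ and put $W^*=\bar W+x_i\bar We_ie_i'\bar W$. Its entries and the number of nonzero entries per row are bounded independently of $C_3$. Let $d_{jk}$ be distance in its graph.

Let $G$ be the inverse of $X^{-1}-W^*$ with row and column $i$ deleted, padded with zeros. By (A.1) and (A.2), $A=W^*+W^*GW^*$. Superscripts on $G$ will indicate further deletions.

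The Schur complement formula gives $P(|G_{jj}|>t)\le2\beta/t$ and $\mathrm E_{x_j}|G_{jj}|^{1/2}\le3\sqrt\beta$. For $j\ne k$,
$$
G_{jk}=G_{jj}\sum_{l\ne j}W^*_{jl}G^{(j)}_{lk}.
$$
Induction on the number of units gives $\mathrm E|G_{jk}|^{1/2}\le\theta^{d_{jk}+1}$, with $\theta=C\sqrt\beta$. The same bound holds after any deletions.

For $j\ne k$, the two-unit Schur complement gives $G_{jk}=b/(\zeta_1\zeta_2-b^2)$, where
$$
b=W^*_{jk}+(W^*G^{(jk)}W^*)_{jk}.
$$
Given the other coordinates, $b$ is fixed and $\zeta_1,\zeta_2$ are independent with densities at most $\beta$.

On $|\zeta_1|\ge|b|/2$, integration over $\zeta_2$ bounds the probability of $|G_{jk}|>t$ by $2\beta|b|/(t|\zeta_1|)\le C|b/\zeta_1|^{1/2}/t$. This integrates over $\zeta_1$ to at most $C|b|^{1/2}/t$. The case $|\zeta_2|\ge|b|/2$ is symmetric. In the remaining case, $|G_{jk}|>t$ requires $|b|<4/(3t)$, and the probability is at most $(\beta|b|)^{3/2}\le C|b|^{1/2}/t$.

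Hence $P(|G_{jk}|>t)\le C\theta^{d_{jk}}/t$, with $C$ now depending on $\theta$. For $\theta$ small, $\sum_k\theta^{d_{jk}/2}\le C$. A union bound at the levels $t\theta^{d_{jk}/2}$ gives $P(\sum_k|G_{jk}|>Ct)\le C/t$, and (B.5) follows.

**Step 3: two hypotheses.** Let $\psi$ be smooth and supported in $[-1,1]$, with $|\psi|\le\psi(0)=1$. Put
$$
\lambda_1(z)=\lambda_0(z)+a\psi\{(z-z_0)/w\},\qquad a=c_0w^s,\qquad w=n^{-1/(s+1)} .
$$
For $c_0$ small and $C_0$ large, both functions belong to $\mathcal L(C_0)$.

Let $H=(\Lambda_1-\Lambda_0)M$, with $M$ evaluated at $\lambda_0$. By (B.5),
$$
\mathrm E\min(1,\|H\|_F^2)\le Cnwa=Cc_0 .
$$
Given the $z_i$, the vector $B^{-1}(I-\Lambda_1W)y$ equals $v$ under $\lambda_1$ and $(I-B^{-1}HB)v$ under $\lambda_0$. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the conditional total variation distance by $C\min(1,\|H\|_F)$. The unconditional distance is at most $C\sqrt{c_0}\le1/2$. Every estimator therefore has error at least $a/2$, with probability at least $1/4$, under one of the two functions. This proves (i).

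For (ii), let the range of $\lambda_0$ have midpoint $m_0$ and half-length $r$. Then $\|A(m_0\mathbf 1)\|\le1/(r+c)$, and (A.1) gives $\|A\|\le1/c$. Hence $\mathrm E\|H\|_F^2\le Cnwa^2$. Repeat the argument with $w=n^{-1/(2s+1)}$. ∎

*Proof of Theorem 4.1.* Replace $\lambda,\delta_0,\delta$ by their cellwise Taylor polynomials. By (B.2) and (4.2), the resulting vector $r$ of approximation errors satisfies
$$
\|r\|\le CJ^{-s}(\|q\|+\sqrt n)=o_p(1).
$$
The regression separates across cells. In one cell, let $Q$ project off the polynomials in $z_i$. Let $\Psi$ be the matrix of the regressors $p_i\otimes\phi(z_i)$ for that cell, premultiplied by $Q$. Let $P_q$ project on $\{L_gq:g\in\mathcal P\}$, for the first form of $L_g$.

By Bernstein's inequality, w.p.a.1 in all cells, the cross-product matrix of the exogenous regressors has eigenvalues in $[cN,CN]$. The same then holds for $\Psi'\Psi$, and all exogenous leverages are at most $C/N$.

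Subtracting a constant vector from $p_i$ does not change $\Psi$, and $\mu$ varies by at most $C/J$ in a cell. Put $\ell=\log^{5/2}n$ and $\varpi=\ell/\sqrt N+1/J$. Lemma B.2 gives, w.p.a.1 in all cells,
$$
\|P_qS\epsilon\|\le C\ell,\qquad\|P_q\Psi\|\le C\sqrt N\varpi .
$$
The cell's block of $\hat\alpha-\alpha$ is $\{\Psi'(I-P_q)\Psi\}^{-1}\Psi'(I-P_q)S(\epsilon+r)$. We have
$$
\|\Psi'P_q\Psi\|\le CN\varpi^2,\qquad
\|\Psi'(I-P_q)S(\epsilon+r)-\Psi'S\epsilon\|\le C\sqrt N(\varpi\ell+\|Sr\|).
$$
Now let $\Psi$ denote the block matrix for all cells. Since $\|\Psi'\epsilon\|^2=O_p(NJ)$, condition (4.2) gives
$$
\sqrt N\,\|\hat\alpha-\alpha-(\Psi'\Psi)^{-1}\Psi'\epsilon\|=O_p(\sqrt J\varpi\ell+\sqrt J\varpi^2+\|r\|)=o_p(1). \tag{B.6}
$$
The infeasible estimator $\tilde\alpha$ has the same expansion. Finally, $n\int\|\hat\delta-\tilde\delta\|^2\le CN\|\hat\alpha-\tilde\alpha\|^2$. ∎

*Proof of Theorem 4.2.* Apply Lemma B.2 with $Q$ projecting off all exogenous regressors in the cell. The projection of $\epsilon$ on the full set of regressors then has squared norm $O_p(J\ell^2)$. Hence
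$$
\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+J\ell^2/n)=o_p(J^{-1/2}).
$$
Put $U=\tilde{\mathcal D}^{-1/2}(R\otimes I)(\Psi'\Psi)^{-1}\Psi'$ and $b=\tilde{\mathcal D}^{-1/2}\vartheta/\sigma$, so that $UU'=I$. By (B.6) and the bound on $\Psi'P_q\Psi$,
$$
\hat\vartheta'\hat{\mathcal D}^{-1}\hat\vartheta/\hat\sigma^2=\{1+o_p(J^{-1/2})\}\{\|Uv+b\|+o_p(1)\}^2. \tag{B.7}
$$

Condition on the covariates. The projection $U'U$ has rank $d_\vartheta$ and diagonal entries at most $C/N$. The diagonal part of $v'U'Uv$ therefore has mean $d_\vartheta$ and variance $O(d_\vartheta/N)$.

For the remainder we use de Jong (1987, Theorem 5.2). For i.i.d. standardized $v_i$ with finite fourth moment, and symmetric $H$ with zero diagonal and $\|H\|/\|H\|_F\to0$, it gives $v'Hv/(\sqrt2\|H\|_F)\overset d\to N(0,1)$. The off-diagonal part of $U'U$ has norm at most 2 and squared Frobenius norm $d_\vartheta\{1+o(1)\}$. Thus
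$$
(\|Uv\|^2-d_\vartheta)/\sqrt{2d_\vartheta}\overset d\to N(0,1).
$$
Since $b'Uv=O_p(\|b\|)$, (B.7) proves (i) and (iii). For (ii), w.p.a.1,
$$
\|b\|^2\ge cN\|\vartheta\|^2\ge cn\int_0^1\|R\delta(z)-r_0\|^2dz-CnJ^{-2s}.
$$
So $\|b\|^2/\sqrt{d_\vartheta}\overset p\to\infty$, and (B.7) applies again. ∎

*Proof of Theorem 4.3.* Write $y_i=\lambda(z_i)q_i+a(z_i)+\xi_i$, where $a=\delta_0+\mu'\delta$ is Lipschitz and $\xi_i=\epsilon_i+\{p_i-\mu(z_i)\}'\delta(z_i)$. Use the second form of $L_g$.

Within each bin, $\sum\tilde q_i=0$ and $\sum\tilde q_iq_i=\sum\tilde q_i^2$. With $e=\lambda-\check\lambda$, equation (4.3) becomes
$$
\sum_{z_i\in Z}g(\bar z_i)\tilde q_i\{e(\bar z_i)\tilde q_i+\xi_i+r_i\}=0,\qquad
r_i=\{e(z_i)-e(\bar z_i)\}q_i+a(z_i)-a(\bar z_i).
$$
Any solution therefore has the form $\check\lambda=g_0+g_1$. Here $g_0$ is the polynomial fit to the values $\lambda(\bar z_i)$ with weights $\tilde q_i^2$, so it satisfies (B.4). The polynomial $g_1$ comes from regressing $\xi+r$ on $\{L_gq:g\in\mathcal P\}$.

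Since $|z_i-\bar z_i|\le1/n$, (B.4) and Markov's polynomial inequality give
$$
|e(z_i)-e(\bar z_i)|\le C(J^{-s}+\|g_1\|_Z)/N.
$$
Applying Lemma B.2 to both parts of $\xi$,
$$
\|g_1\|_Z\le\frac{C\log^3n}{N}+\frac{C\sqrt{\log n}\,\|q\|}{N^2}\,(J^{-s}+\|g_1\|_Z).
$$
Because $s>3$, (B.2) gives $\sqrt{\log n}\,\|q\|/N^2=o_p(1)$. Hence $\|e\|_Z\le C(J^{-s}+\log^3n/N)$ in every cell, w.p.a.1.

The same calculation shows that a solution $g$ of the homogeneous version of (4.3) satisfies $\|g\|_Z\le o_p(1)\|g\|_Z$, uniformly over cells. So w.p.a.1 the square linear system (4.3) is nonsingular in every cell. ∎
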